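# The likelihood ratio test for Gaussian location mixtures as computed by EM: boundedness and power with unbounded means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the likelihood ratio test for the number $p_0$ of populations in a univariate Gaussian mixture with known variance and no bound on the means. The exact statistic tends to infinity under the null hypothesis. We prove that the statistic computed by the EM algorithm does not, for any $p_0$ and any number of fitted components. Let the starting values range over a compact set of mixing distributions on a bounded interval, each with at least $p_0$ support points. Then all iterates stay in an interval of length $O_P(1)$, and the best likelihood ratio over all starts and all iterations is bounded above in probability. Its law is asymptotically dominated by that of a likelihood ratio on a random interval. From any boundedly supported start with more than $p_0$ support points, $\sqrt n$ iterations detect an added or split population at the parametric rate: the limiting power under these contiguous alternatives tends to one as their size grows.

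**Keywords:** Likelihood ratio test, mixture models, EM algorithm, total positivity, power, contiguity.

**Short title:** The LRT computed by EM

## 1 Introduction

The likelihood ratio test (LRT) is a standard tool for deciding how many populations a mixture contains. Let $f_t$ be the Gaussian density on $\mathbb R$ with mean $t$ and variance 1. From i.i.d. observations $X_1,\dots,X_n$ we test

$$(H_0):\text{“a mixture of $p_0$ of the $f_t$”}\quad\text{against}\quad (H_1):\text{“a mixture of more than $p_0$”.}$$

When the means are bounded, the statistic converges to a functional of a Gaussian process; see Gassiat (2002) and Azaïs, Gassiat and Mercadier (2004). This remains true against arbitrary mixing distributions (Azaïs et al., 2009; Zhang and Volgushev, 2025).

Without a bound the statistic diverges (Hartigan, 1985). In the contamination model its order is $\log\log n$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). For a standard Gaussian against all mixtures it is at least $\sqrt{\log n}$ (Jiang and Zhang, 2019). For the contamination model, Azaïs et al. (2004, Theorem 8) proved that the limiting power under contiguous alternatives is only the level; see also Hall and Stewart (2005).

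Azaïs et al. note that the unbounded test nevertheless works well in simulations. They also point out that the number used in practice is the output of an iterative algorithm, usually EM (Dempster et al., 1977). For exponential mixtures, Seidel et al. (2000) and Seidel and Ševčíková (2004) found numerically that its law depends on the implementation, and that global maximization need not give the best power. This raises the question whether the divergence and the loss of power affect the test that is actually performed.

We study the ordinary EM algorithm, with free weights, free means and no penalty. We prove that:

- Suppose the starts range over a compact set of mixing distributions on a bounded interval, each with at least $p_0$ support points. Then, under $(H_0)$, the fitted means stay bounded and the computed statistic stays bounded above, in probability. This holds uniformly over starts and over all iterations, for any number of components (Theorem 2). Hence, with probability tending to one, none of these runs approaches the maximum of the likelihood (Corollary 1).
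- For $p_0=1$, with bounded starting means and starting weights bounded below, one conservative threshold serves for every number of components and every stopping rule (Corollary 2).
- From any boundedly supported start with more than $p_0$ support points, the computed test detects an added or split population at the rate $1/\sqrt n$ (Theorem 3).

The mechanism is as follows. EM moves the means by an increasing map, so a point that this map pushes inwards cannot be crossed. Far from the true means, the push has three parts. The surplus components push inwards, by total positivity. The sampling noise pushes inwards on random intervals that do not depend on the iteration. The misfit of the $p_0$ true populations may push outwards, but its total effect is small, by a finite length argument of Łojasiewicz type.

Among earlier works, the EM-test of Chen and Li (2009) uses a penalty and a fixed number of iterations. Dwivedi et al. (2020) give estimation rates for EM in overfitted models with two opposite means. Xu et al. (2024) and Zhou et al. (2025) prove global convergence of gradient EM for a single Gaussian and for well separated mixtures. Global convergence of EM with free weights in dimension one is the subject of the preprint arXiv:2612.34252, which also uses order preservation and the convex moment bound (3) below. We claim no novelty for the convergence part of Theorem 1, and prove it because we need it for general mixing distributions. The use of the gradient function, total positivity and moment determinants in mixtures is classical (Lindsay, 1995).

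Section 2 describes the algorithm, Section 3 treats the null hypothesis and Section 4 the power. Proofs are in Section 5.

**Practical application**

- Thresholds should be calibrated on the computed statistic. For starts as above, the diverging thresholds of the exact LRT give a level and a local power that tend to zero.
- More iterations, or more restarts within the same compact set, do not bring the divergence back.
- We obtain an upper bound on the null law, not a limit law. For $p_0>1$ the bound contains a constant that we do not compute. Unknown variances and multivariate data are not covered.

## 2 The EM algorithm and its behaviour for an infinite sample

For a probability $G$ on $\mathbb R$, write $g=\int f_t\,dG(t)$. Under the null hypothesis the mixing distribution is $G_0=\sum_{i\le p_0}w_i\delta_{\theta_i}$, with $w_i>0$ and $\theta_1<\dots<\theta_{p_0}$. Let $P_0$ be the law with density $g_0$, $\mathbb P_0$ the law of the sample and $P_n$ the empirical measure.

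For $P=P_n$ or $P=P_0$, set

$$D(t)=\int\frac{f_t}{g}\,dP,\qquad \Psi(t)=t+\frac{D'(t)}{D(t)}.\tag{1}$$

One iteration of EM replaces $G$ by the image $G^+$ of the probability $D\cdot G$ under $\Psi$. For $G=\sum_j\pi_j\delta_{t_j}$ this is the usual update $\pi_j^+=\pi_jD(t_j)$, $t_j^+=\Psi(t_j)$. The $k$-th iterate from the start $Q$ is denoted by $G_{n,k}(Q)$ when $P=P_n$, and by $G_{\infty,k}(Q)$ when $P=P_0$.

We use the following assumption on the set $\mathcal Q$ of starting values.

**(SV)**

- $\mathcal Q$ is a weakly compact set of probabilities on a bounded interval.
- Each $Q\in\mathcal Q$ has at least $p_0$ points in its support.

An example is the set of all probabilities on $[-B,B]$ giving mass at least $c>0$ to each of $p_0$ fixed disjoint closed intervals. The number of components is then arbitrary, and further components may have arbitrarily small weights. The interval need not contain the true means, and it does not constrain the iterates.

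**Theorem 1** *Assume (SV). Then $G_{\infty,k}(Q)$ converges weakly to $G_0$, uniformly in $Q\in\mathcal Q$. Moreover, one bounded interval contains the supports of all the $G_{\infty,k}(Q)$, $k\ge0$, $Q\in\mathcal Q$.*

## 3 The computed LRT under the null hypothesis

Let $\ell_n(g)=\sum_i\log g(X_i)$, and let $\mathcal M_0$ be the set of mixtures of $p_0$ populations. Define

$$\lambda_n(G)=\ell_n(g)-\sup_{\mathcal M_0}\ell_n,\qquad \lambda_{n,k}(Q)=\lambda_n(G_{n,k}(Q)),\qquad \bar\lambda_n=\sup_{Q\in\mathcal Q}\sup_{k\ge0}\lambda_{n,k}(Q).$$

Thus $\bar\lambda_n$ dominates the output of every stopping rule and of every choice of starts in $\mathcal Q$, even a data dependent one.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(P_0)$, and let a dot denote differentiation in $t$. Put $e_t=f_t/g_0$. Let $\Pi$ be the orthogonal projection on the span of the null scores $u=(e_{\theta_i},\dot e_{\theta_i})_{i\le p_0}$, and set

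$$\tilde e_t=e_t-\Pi e_t,\qquad K(s,t)=\langle\tilde e_s,\tilde e_t\rangle,\qquad \|\nu\|_K^2=\iint K\,d\nu\,d\nu .$$

Let $Z$ be the smooth centered Gaussian process with covariance $K$. Define

$$\Lambda(a,b)=\sup_\nu\Big\{\int Z\,d\nu-\tfrac12\|\nu\|_K^2\Big\},$$

where $\nu$ runs over the finite positive measures on $[a,b]$. This is the limiting log-likelihood ratio for mixing distributions on $[a,b]$, and it is almost surely finite.

### 3.1 Any number of populations

**Theorem 2** *Assume (SV). Under $\mathbb P_0$,*

$$\sup_{Q\in\mathcal Q}\ \sup_{k\ge0}\ \max\{|t|:\ t\in\operatorname{supp}G_{n,k}(Q)\}=O_{\mathbb P_0}(1).$$

*Moreover there is a constant $T_0$, depending on $G_0$ and $\mathcal Q$, with the following property. The points*

$$\tau_+=\inf\{t>T_0:Z'(t)<0\},\qquad \tau_-=\sup\{t<-T_0:Z'(t)>0\}$$

*are almost surely finite, and for every $x$*

$$\limsup_{n\to\infty}\mathbb P_0(\bar\lambda_n>x)\le\mathbb P\big(\Lambda(\tau_-,\tau_+)\ge x\big).$$

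In other words, the algorithm restricts itself to a compact parameter set, which is chosen by the data.

**Corollary 1** *Assume (SV) and let $p>p_0$. Let $\lambda_n^*$ be the supremum of $\lambda_n(G)$ over all $G$ with at most $p$ atoms. Then $\lambda_n^*-\bar\lambda_n\to+\infty$ in $\mathbb P_0$-probability.*

### 3.2 Several populations against a single one

Azaïs et al. (2004, Section 3) name as drawbacks of the bounded LRT its dependence on the position of the true mean and its lack of invariance. The next bound depends on no parameter at all.

**Corollary 2** *Let $p_0=1$. Let $\mathcal Q$ be the set of the $\sum_{j\le p}\pi_j\delta_{t_j}$ with $\pi_j\ge c$ and $|t_j|\le B$, for some fixed $p$, $B$ and $c>0$. Then the bound of Theorem 2 holds with $T_0=0$ and*

$$Z(t)=\sum_{j\ge2}\xi_j\frac{t^j}{\sqrt{j!}},$$

*where the $\xi_j$ are independent standard Gaussian variables.*

## 4 Power of the computed LRT under contiguous alternatives

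For $\gamma>0$, let $\mathbb P_{n,\gamma}$ be the law of the sample under one of the following mixing distributions.

- **(A)** $(1-\gamma/\sqrt n)G_0+(\gamma/\sqrt n)\delta_s$, for a fixed $s$ different from the $\theta_i$.
- **(B)** $G_0$ with one atom $\theta_i$ replaced by two equal atoms at $\theta_i\pm(\gamma/\sqrt n)^{1/2}$.

In both cases the density is $g_0(1+\gamma n^{-1/2}(\psi+o(1)))$, with a remainder in $L^2(P_0)$. Here $\psi=e_s-1$ in case (A) and $\psi=w_i\ddot e_{\theta_i}/2$ in case (B). So $\mathbb P_{n,\gamma}$ is contiguous to $\mathbb P_0$.

**Theorem 3** *Let $Q$ have a bounded support with more than $p_0$ points. For each family (A) or (B) there is $c>0$ such that*

$$\lim_{\gamma\to\infty}\liminf_{n\to\infty}\mathbb P_{n,\gamma}\big(\lambda_{n,k}(Q)\ge c\gamma^2\ \text{ for all }k\ge\sqrt n\big)=1 .$$

*Consequently, let $\hat\lambda_n$ be the best value returned by runs started in a set satisfying (SV), one of which starts at $Q$ and lasts at least $\sqrt n$ iterations. If $c_{\alpha,n}$ is its $1-\alpha$ quantile under $\mathbb P_0$, with $0<\alpha<1$, then*

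$$\lim_{\gamma\to\infty}\liminf_{n\to\infty}\mathbb P_{n,\gamma}(\hat\lambda_n>c_{\alpha,n})=1 .$$

The second statement follows from the first, because $c_{\alpha,n}$ is bounded above by Theorem 2. For the exact LRT in the contamination model, the corresponding double limit is $\alpha$.

## 5 Proofs

### 5.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Put $\theta=\theta_{p_0}$ and $w=w_{p_0}$. Each statement about large positive $t$ has a mirror image for large negative $t$, which we use without comment.

**The iteration.** $\Psi(t)$ and $\Psi'(t)$ are the mean and variance of the law proportional to $(f_t/g)\,dP$. So $\Psi$ is strictly increasing and $\operatorname{supp}G^+=\Psi(\operatorname{supp}G)$. Jensen's inequality for the posterior law $f_t(x)\,dG(t)/g(x)$, together with $\int D\,dG=1$, gives

$$P\log\frac{g^+}{g}\ge\int D\Big(\log D+\frac{(\Psi(t)-t)^2}2\Big)dG\ge I:=\int\Big[(\sqrt D-1)^2+\frac{D'^2}{2D}\Big]dG.\tag{2}$$

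Jensen's inequality also gives $\int e^{bt}dG^+\le Pe^{bX}$ for all $b$. Hence, when $P=P_0$,

$$G^+([\theta+R,\infty))\le e^{-R^2/2},\qquad R>0.\tag{3}$$

**Counting zeros.** We use two classical facts (Karlin, 1968). Zeros are counted with multiplicity.

- **(Z1)** Let $v\neq0$ be a finite signed measure, or a continuous function of at most exponential growth. If $v$ has at most $m$ sign changes, then $t\mapsto\int f_tv$ has at most $m$ zeros.
- **(Z2)** Call $\sum_l(1+\deg q_l)$ the *length* of a nonzero sum $\sum_lq_lf_{t_l}$, where the $q_l$ are polynomials. A sum of length at most $m+1$ has at most $m$ zeros.

**Distance to $G_0$.** Let $\Delta$ be the smallest gap between the $\theta_i$, with $\Delta=1$ if $p_0=1$. A number $\delta\le\min(1,\Delta/4)$ will be fixed in Lemma 2. Put $N_i=[\theta_i-\delta,\theta_i+\delta]$, $N=\bigcup_iN_i$ and $d(t)=\min(\delta,\min_i|t-\theta_i|)$. Define

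$$\mathbf x=\Big(G(N_i)-w_i,\ \int_{N_i}(t-\theta_i)\,dG\Big)_i,\qquad U=\int d^2\,dG,\qquad \eta=|\mathbf x|+U,$$

and let $r=(D(\theta_i)-1,\ D'(\theta_i))_i$. Then $\eta\to0$ if and only if $G\to G_0$ weakly. For small $\eta$ we have $g_0/g\le Ce^{\delta|x|}$. By Taylor's formula,

$$\Big|\int F\,d(G-G_0)\Big|\le C\eta\Big(\|F\|_{C^2(N)}+\sup_{\operatorname{supp}G}|F|\Big).\tag{4}$$

Apply this to $(D-1)1_{N_i}$ and $D'1_{N_i}$. When $1/2\le D\le2$ on $N$, we obtain

$$|r|\le C\big(\sqrt I+\eta\,\|D-1\|_{C^3(N)}\big).\tag{5}$$

**Large means.** Let $m_0(x)\in[\theta_1,\theta]$ be the posterior mean under $G_0$, so that $\partial_xe_s=(s-m_0)e_s$. The components of $u$ are Lipschitz in $x$. Therefore $\|\Pi e_t\|_2\le C(1+|t|)$ and $\|\Pi\dot e_t\|_2\le C$.

Put $\sigma(t)=e^{(t-\theta)^2/2}$. We have $g_0\ge wf_\theta$ everywhere and $g_0\le f_\theta$ on $[\theta,\infty)$. Hence, for $s,t\ge\theta$,

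$$\langle e_s,e_t\rangle\asymp e^{(s-\theta)(t-\theta)},\qquad \|\partial_t^le_t\|_2\le C_l(1+|t|)^l\sigma(t),\qquad\|\dot e_t\|_2\ge c\,\sigma(t).\tag{6}$$

**Lemma 1** *Let $a(t)=\langle\tilde e_t,\psi\rangle$, with $\psi$ as in (A) or (B). Then $a(t)\ge c\,d(t)^2(1+|t|)$, and $a'/a$ is bounded outside $N$. Moreover $K\ge0$, and for every $b\geq 0$ and every positive measure $\nu$ with bounded support,*

$$\int d(t)^2e^{b|t|}\,d\nu(t)\le C_b\|\nu\|_K.\tag{7}$$

*Proof.* We have $a(t)=\int f_t\,v/g_0$, where $v=g_0(\psi-\Pi\psi)$ has length at most $2p_0+1$. The function $a$ has a double zero at each $\theta_i$. By (Z1) and (Z2), these zeros are exactly double, there are no others, and the length is exactly $2p_0+1$. The sign of $a$ is positive, since $a(s)>0$ in case (A) and $a''(\theta_i)>0$ in case (B).

Since the length is full, at each end of the line $v/g_0$ is equivalent to a nonzero multiple of $x$, of $x^2$ or of a growing exponential. Its derivative is of no larger order. This gives the claims on $a$.

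In case (A), $a=K(\cdot,s)$, so $K\ge0$. For $s$ large enough, $K(t,s)+K(t,-s)\ge c\,d(t)^2e^{b|t|}$. The Cauchy–Schwarz inequality then gives (7). ∎

### 5.2 The inward push of the surplus components

In this subsection $P=P_0$ and $G$ has bounded support. No constant depends on the size of that support.

**Lemma 2** *For a suitable $\delta$ there are $T_1,c,C$ such that, for every $T\ge T_1$:*

*(i) $\partial_TK(T,s)\ge c\,d(s)^2$ for all $s\in\mathbb R$;*

*(ii) $D'(T)\le-c\eta+C|r|$ whenever $\eta\le\eta_T$, where $\eta_T>0$ depends on $T$.*

*Proof.* Write $[v,v']_g=\int vv'/g$, and let $\mathcal V$ be the span of the $f_{\theta_i},\dot f_{\theta_i}$, with any fixed norm. As $\eta\to0$, $[f_t,f_s]_g$ tends to $[f_t,f_s]_{g_0}$ locally uniformly, with all derivatives. We have the exact identity $1-D(t)=[f_t,g-g_0]_g$. In particular $[v,g-g_0]_g=O(|r|)$ for $v$ in a bounded subset of $\mathcal V$.

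Let $v_{T,g}$ be the projection of $\dot f_T$ on $\mathcal V$ for this scalar product. Put $F_{T,g}(s)=[\dot f_T-v_{T,g},f_s]_g$. This function has a double zero at each $\theta_i$, and $F_{T,g_0}=\partial_TK(T,\cdot)$. Moreover

$$-D'(T)=\int F_{T,g}\,dG+O(|v_{T,g}|\,|r|).\tag{8}$$

⋆ *Lower bound on $N$.* Since $0\le1-wf_\theta/g_0\le Ce^{-\Delta x}$, as $T\to\infty$ we have

$$[\dot f_T,f_s]_{g_0}=w^{-1}(s-\theta)e^{(T-\theta)(s-\theta)}+o(1)\quad\text{in }C^2(N).$$

Hence $v_{T,g_0}$ converges to some $v_\infty$, which does not depend on $\delta$. The function $F_\infty(s)=-[v_\infty,f_s]_{g_0}$ has double zeros at $\theta_1,\dots,\theta_{p_0-1}$, and a zero of slope $-1/w$ at $\theta$.

These $2p_0-1$ zeros exhaust the count allowed by (Z1) and (Z2). So $F_\infty$ is positive elsewhere on $(-\infty,\theta)$, and $F_\infty''(\theta_i)>0$ for $i<p_0$. Also, the coefficient of $\dot f_{\theta_1}$ in $v_\infty$ is nonzero, and its sign makes $-v_\infty$ positive near $-\infty$.

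On $N_i$ with $i<p_0$, $F_{T,g_0}$ tends to $F_\infty$ in $C^2$. On $N_{p_0}$, for large $T$,

$$F_{T,g_0}(s)\ge w^{-1}(s-\theta)\big(e^{(T-\theta)(s-\theta)}-1\big)-C_0(s-\theta)^2\ge\Big(\frac1{2\delta}-C_0\Big)(s-\theta)^2,$$

where $C_0=1+\max_{|s-\theta|\le1}|F_\infty''(s)|$. Fix $\delta\le1/(4C_0)$. For $T\ge T_1$ and $\eta\le\eta_T$, the function $v_{T,g}$ is then close to $v_\infty$, and $F_{T,g}\ge c\,d^2$ on $N$, with $c$ independent of $T$.

⋆ *Lower bound outside $N$.* Choose $C_1>0$ so that $[C_1g_0+v,f_{\theta_i}]_g>0$ for all $i$, all small $\eta$ and all $v\in\mathcal V$ with $|v|\le1$. For a small $\varepsilon>0$, independent of $T$, consider

$$v^*=\dot f_T-v_{T,g}-\varepsilon(C_1g_0+v).$$

Its length is at most $2p_0+2$, and it is positive near both ends of the line. So it has at most $2p_0$ sign changes.

The function $s\mapsto[v^*,f_s]_g$ is negative at each $\theta_i$ and positive at each $\theta_i\pm\delta$. By (Z1) it has no zero outside $N$. Using both $v$ and $-v$, we get

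$$F_{T,g}(s)\ge\varepsilon\big(C_1D(s)+|[v,f_s]_g|\big),\qquad s\notin N.\tag{9}$$

Taking $g=g_0$, for which $D=1$, proves (i).

For (ii), choose $v\in\mathcal V$ so that the values and slopes of $s\mapsto[v,f_s]_g$ at the $\theta_i$ form the $l$-th coordinate vector. Then

$$O(|r|)=[v,g-g_0]_g=\mathbf x_l+O\Big(\int_Nd^2\,dG\Big)+\int_{N^c}[v,f_s]_g\,dG(s).$$

By (9), $|\mathbf x|\le C(|r|+\int F_{T,g}\,dG)$. Since $G(N^c)\le C|\mathbf x|$, the same bound holds for $\eta$. Now (8) gives (ii). ∎

The next lemma removes the dependence of $\eta_T$ on $T$.

**Lemma 3** *There are $T_2,\varepsilon_0,C$ such that, for $\eta$ small enough and all $t\ge T_2$, we have $\Psi(t)\le t+C\eta$. If $|r|\le\varepsilon_0\eta$, then $\Psi(t)\le t$.*

*Proof.* Put $L=g/g_0$, so that $D'(t)=-\int f_tL'/L^2$. We have $\partial_x^2e_s=((s-m_0)^2-m_0')e_s$, and $m_0'\to0$ at infinity. So there is $x_1\ge0$ such that $e_s$ is increasing and convex on $[x_1,\infty)$ for all $s>\theta+\delta$. Define

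$$L_1=\int_{N_{p_0}}\frac{f_s}{wf_\theta}\,dG(s),\qquad L_2=\int_{s>\theta+\delta}e_s\,dG(s),\qquad J=L_1'+L_2'1_{[x_1,\infty)}.$$

The function $L_1$ is log-convex, and $J$ is nondecreasing. The difference $L-L_1-L_2$ is linear in $G$ and vanishes at $G_0$. So (4) gives

$$|L'-J|\le C\eta e^{-\delta x}\quad\text{on }[x_1,\infty).\tag{10}$$

On this half-line we also have $(\log L_1)'\ge(\log L_1)'(x_1)\ge-C\eta$ and $L\ge cL_1\ge c'e^{-\delta x}$. Therefore $L'\ge-C\eta L$ there.

For $x<x_1$ we have $|L'|+|J|\le C\eta e^{C|x|}+\int_{N^c}|\partial_xe_s|\,dG(s)$. If $t\ge\theta+3$, then also $f_t(x)\le Cf_t(x_1)e^{3x}g_0(x)$. Since $1/L\le Ce^{\delta|x|}$, for $t$ beyond a fixed constant and $j=1,2$,

$$\int_{x<x_1}f_t\frac{|L'|+|J|}{L^2}\le C\eta f_t(x_1)\le C\eta e^{-t}\int f_tL^{-j}.\tag{11}$$

The last step keeps only the interval $[x_1+1,x_1+2]$, on which $L$ is bounded. Taking $j=1$ gives $D'\le C\eta D$, which is the first claim.

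Let $\mu_t$ be the probability proportional to $f_tL^{-2}$. It increases stochastically with $t$. Let $t\ge T_2$, and let $\eta$ be small depending on $T_2$. Then $\mu_tJ\ge\mu_{T_2}J$ and $\mu_te^{-\delta x}\le\mu_{T_2}e^{-\delta x}\le Ce^{-\delta T_2}$. By (10) and (11),

$$\mu_tL'\ge\mu_{T_2}L'-C\eta e^{-\delta T_2}.$$

If $|r|\le\varepsilon_0\eta$ with $\varepsilon_0$ small, Lemma 2 gives $\mu_{T_2}L'\ge c\eta$. The constants $c,C$ do not depend on $T_2$. Fixing $T_2$ large, we get $D'(t)\le0$. ∎

### 5.3 Proof of Theorem 1

For $k\ge1$ write $G_k$ for the iterate, and index the associated quantities by $k$. Let $\mathrm{KL}_k=P_0\log(g_0/g_k)$. By (2), $I_k\le\mathrm{KL}_k-\mathrm{KL}_{k+1}$, so $I_k\to0$. In particular the Prokhorov distance between $G_k$ and $G_{k+1}$ tends to 0.

⋆ *The limit points.* By (3) the sequence is tight. Let $\Omega$ be its compact set of limit points. On a tight set, $g_0/g\le Ce^{C|x|}$. So the divergence, and $D$ with its derivatives on compact sets, depend continuously on $G$.

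The divergence is constant on $\Omega$. Suppose that this constant is positive, and let $G\in\Omega$ have $q$ support points. Since $I(G)=0$, each of them is a double zero of $D-1=\int f_t(g_0-g)/g$. Let $m$ be the number of sign changes of $G_0-G$. Applying (Z1) twice,

$$2q\le m\le\min(2p_0,\ 2q,\ p_0+q-1).$$

Hence $q<p_0$ and $m=2q$, which forces $\operatorname{supp}G\subset(\theta_1,\theta)$. Thus $D\to\infty$ at both ends of the line. It follows that $D>1$ outside $\operatorname{supp}G$, and that $D''>0$ on it. Consequently the number of atoms is locally constant on $\Omega$, and their positions are continuous.

By compactness there are $\varepsilon,c\in(0,1/4)$ such that, for all $G\in\Omega$:

- the atoms are at distance at least $4\varepsilon$ from one another and from $\theta_1$ and $\theta$;
- $\Psi'\ge1+2c$ within distance $\varepsilon$ of the atoms;
- $D\ge1+3c$ elsewhere.

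⋆ *Instability.* Let $A_k$ be the closed $\varepsilon$-neighbourhood of the support of a point of $\Omega$ nearest to $G_k$. Then $m_k=G_k(A_k^c)\to0$. For large $k$, the image under $\Psi_k$ of each component of $A_k$ contains the corresponding component of $A_{k+1}$. Hence

$$m_{k+1}\ge\int_{A_k^c}D_k\,dG_k .$$

On the part of $A_k^c$ in any fixed bounded set, $D_k\ge1+2c$ for large $k$.

To treat large $t$, suppose $m_k>0$. Put $R=(2\log(1/m_k))^{1/2}$ and $b=\theta-\varepsilon$. On $[b,b+R]$ we have $g_k\le f_b+m_k\le4f_b$, so $g_0/g_k\ge c'e^{\varepsilon x}$. Integrate over the unit interval ending at $\min(t,b+R)$. This gives $D_k(t)\ge2$ for $t_0\le t\le\theta+R+1$, with $t_0$ fixed. By (3), the mass beyond $\theta+R+1$ is $o(m_k)$.

Thus $m_{k+1}\ge(1+c)m_k$, and so $m_k=0$ for all large $k$. Since $q<p_0$, two support points lie in the same component of $A_k$. They remain in a common component for ever, while their distance is multiplied by at least $1+c$ at each step. This is impossible. Hence $\mathrm{KL}_k\to0$, uniformly on $\mathcal Q$ by Dini's theorem.

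⋆ *Boundedness.* Take $k$ so large that $\eta_k$ is small for all $Q$. With $L=g/g_0$, we have $P_0|L-1|\le C\eta$ and $|1/L-1|\le C|L-1|^{3/4}e^{\delta|x|}$. Hölder's inequality gives $\|D-1\|_{C^3(N)}\le C\eta^{3/4}$. Using (4) on $N$ and the Cauchy–Schwarz inequality outside $N$,

$$\mathrm{KL}\le\int(D-1)\,dG_0=\int(D-1)\,d(G_0-G)\le C\eta^{7/4}+C\sqrt{\eta I}.$$

Call step $k$ *fast* if $|r_k|>\varepsilon_0\eta_k$. At a fast step (5) gives $\eta_k\le C\sqrt{I_k}$, so $\mathrm{KL}_k\le CI_k^{3/4}$. Therefore

$$\eta_k\le C\,I_k\,\mathrm{KL}_k^{-2/3}\le C\big(\mathrm{KL}_k^{1/3}-\mathrm{KL}_{k+1}^{1/3}\big).$$

By Lemma 3, $\max(T_2,\max\operatorname{supp}G_k)$ increases only at fast steps, and then by at most $C\eta_k$. Its total increase is thus bounded, uniformly in $Q$. The finitely many earlier iterates have uniformly bounded supports, by continuity. ∎

### 5.4 Proof of Theorem 2

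⋆ *Expansions on a bounded interval.* Now $P=P_n$. Fix $\mathbb T=[-T,T]\supset N$, and put

$$S_n(t)=\sqrt n\,(P_ne_t-1),\qquad Z_n(t)=\sqrt n\,P_n\tilde e_t .$$

These smooth processes, and $\sqrt n(P_n-P_0)(e_se_t)$, converge in law with all their derivatives on compact sets. The limit of $Z_n$ is $Z$. We work on an event of probability close to one on which their $C^5$ norms, and the empirical exponential moments used below, are bounded by a constant.

Let $G$ be supported in $\mathbb T$. Put $L=g/g_0$, $h=L-1$ and $\bar\eta=\eta+n^{-1/2}$. Then $|h|\le C\eta e^{C|x|}$ and $L^{\pm1}\le Ce^{C|x|}$. Expanding $1/L$ and $\log L$, and using (4), we get

$$D(t)-1=n^{-1/2}S_n(t)-\langle e_t,h\rangle+O(\bar\eta^2)\quad\text{in }C^3(\mathbb T),\tag{12}$$

$$P_n\log L=P_nh-\tfrac12\|h\|_2^2+O(\bar\eta^3),\qquad |P_nh|\le C\eta n^{-1/2}.\tag{13}$$

Let $\Gamma$ be the Gram matrix of $u$, and put $\zeta=(P_n-P_0)u$. At the $\theta_i$, (12) reads $r=\zeta-\langle u,h\rangle+O(\bar\eta^2)$. Substituting back, we obtain in $C^3(\mathbb T)$

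$$D(t)-1=n^{-1/2}Z_n(t)-\int K(t,s)\,dG(s)+r^T\Gamma^{-1}\langle u,e_t\rangle+O(\bar\eta^2).\tag{14}$$

We have $\langle u,h\rangle=\Gamma\mathbf x+O(U)$. By (7), $U\le C\|G\|_K\le C\|h\|_2$. So, for small $\bar\eta$,

$$\eta\asymp\|h\|_2,\qquad \eta\le C(U+|r|+n^{-1/2}).\tag{15}$$

The null model is regular, and its maximum likelihood estimator is consistent (Kiefer and Wolfowitz, 1956). Hence $\sup_{\mathcal M_0}\ell_n-\ell_n(g_0)=\frac n2\zeta^T\Gamma^{-1}\zeta+o_P(1)$. Split $h$ into $\Pi h$ and $h-\Pi h$ in (13). When $\eta=O(n^{-1/2})$, this gives, with $\nu=\sqrt n\,G$,

$$\lambda_n(G)=\int Z_n\,d\nu-\tfrac12\|\nu\|_K^2-\tfrac n2\,r^T\Gamma^{-1}r+o_P(1).\tag{16}$$

Finally, the law of large numbers holds for $\log L$ and for $D$, $D'$, uniformly in $G$ on $\mathbb T$, by compactness and domination. With (13) and (15), it shows that $\eta=O(n^{-1/2})$ whenever $\ell_n(g)\ge\ell_n(g_0)-O(1)$.

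⋆ *Existence of barriers.* By (6) the variance of $Z'(t)$ tends to infinity. So the event $\liminf_{t\to\infty}Z'(t)=-\infty$ has probability at least $1/2$. Expand $Z$ along an orthonormal basis of $L^2(P_0)$ made of bounded functions. Each term has a bounded derivative, so the event is a tail event and has probability one. Thus $\tau_\pm$ are finite.

Choose $T_0$ so that Lemma 2 applies beyond $\pm T_0$, and so that $[-T_0,T_0]$ contains $N$ and the interval of Theorem 1. For $\beta>0$, let $\mathcal O$ be the set of paths $Z$ for which there exist closed intervals of length $\beta$,

$$J_+\subset(T_0+\beta,\ T-1),\qquad J_-\subset(1-T,\ -T_0-\beta),$$

such that $Z'<-\beta$ on $J_+$, $Z'>\beta$ on $J_-$, and $\Lambda(\min J_-,\max J_+)<x-\beta$.

By (7), $\Lambda$ is continuous in its endpoints. It is also continuous in the path, among $C^2$ paths with double zeros at the $\theta_i$. So $\mathcal O$ is open, and it increases to $\{\Lambda(\tau_-,\tau_+)<x\}$ as $\beta\downarrow0$ and $T\uparrow\infty$.

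By the portmanteau theorem and (16), both assertions of the theorem reduce to the following claim. If $Z_n\in\mathcal O$, then outside an event of small probability all supports stay in $[\min J_-,\max J_+]$.

⋆ *The barriers are never crossed.* Fix a large $k_0$. Up to time $k_0$, the iterates and their supports converge in probability to those of Theorem 1, uniformly in $Q$. Afterwards the likelihood increases. By the uniform law of large numbers, $\bar\eta_k$ is therefore as small as we wish for $k\ge k_0$, as long as the support stays in $\mathbb T$.

Now call a step *fast* if $|r_k|>\varepsilon_1\bar\eta_k$, and *slow* otherwise. By (14), (15) and Lemma 2(i), for $t\in J_+$,

$$D_k'(t)\le-\beta n^{-1/2}-cU_k+C(|r_k|+\bar\eta_k^2)\le-c'\bar\eta_k+C'|r_k| .$$

For $\varepsilon_1$ small, this is negative at every slow step.

Put $E_k=\sup_GP_n\log L-P_n\log L_k$, the supremum being over $G$ on $\mathbb T$. By (13), $E_k\le C\bar\eta_k^2$. By (2), $E_k-E_{k+1}\ge I_k$. At a fast step, (5) and (12) give $\bar\eta_k\le C\sqrt{I_k}$. Hence $E_k\le CI_k$, and $\bar\eta_k\le C(\sqrt{E_k}-\sqrt{E_{k+1}})$. Summing,

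$$\sum_{k\ge k_0,\ k\text{ fast}}\bar\eta_k\le C\bar\eta_{k_0}.\tag{17}$$

Let $b_k=\max(\min J_+,\max\operatorname{supp}G_k)$, so that $b_{k_0}=\min J_+$. While $b_k\in J_+$, the monotonicity of $\Psi_k$ shows that $b_k$ cannot increase at a slow step. At a fast step it increases by at most $C\bar\eta_k$.

The constants do not depend on $k_0$ or $Q$. For $k_0$ large, the total increase is less than $\beta$ by (17). Induction on $k$, carried out on both sides together, proves the claim. ∎

### 5.5 Proofs of the corollaries

**Corollary 1.** We repeat Hartigan's argument. Use (13) with $p_0$ atoms near the $\theta_i$ and one further atom at $t$. For each fixed $t$ distinct from the $\theta_i$, this gives

$$2\lambda_n^*\ge Z_n(t)_+^2/K(t,t)+o_P(1).$$

By (6), $\tilde e_t/\|\tilde e_t\|_2$ tends to 0 in $L^1(P_0)$ as $t\to\infty$, hence weakly in $L^2(P_0)$. So $Z(t)/\sqrt{K(t,t)}$ takes arbitrarily many almost independent standard Gaussian values. Thus $\lambda_n^*\to\infty$, and Theorem 2 concludes. ∎

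**Corollary 2.** By translation we may assume $\theta_1=0$. Then $K(t,s)=e^{ts}-1-ts$, which is the covariance of the stated series. For $t\ge\beta$ and bounded $s$,

$$\partial_tK(t,s)=s(e^{ts}-1)\ge cs^2 .$$

So the proof of Theorem 2 applies with $T_0=0$, provided the supports of $G_{\infty,k}(Q)$ shrink uniformly to $\{0\}$. The iterates before $k_0$ do not matter, since their likelihood is smaller. By Theorem 1, it is enough to bound the weights from below.

Take $P=P_0$. After one step $G$ has mean zero. Let $t_-\le0\le t_+$ be its extreme atoms. As $g_0/g$ is log-concave, so is $D$, by Prékopa's theorem. By Jensen's inequality, $D(0)\ge1$.

If $D'(t_+)>0$, then $D$ increases on $[t_-,t_+]$. The mean $\int(tD+D')\,dG$ of $G^+$ would then be positive, whereas it is zero. So $\Psi(t_+)\le t_+$, and likewise $\Psi(t_-)\ge t_-$.

Concavity gives $\log D(t)\ge t(\Psi(t)-t)$, and the minimum of $\log D$ on $[t_-,t_+]$ is attained at an endpoint. Let $B'$ bound all the supports. At each step, every log-weight thus loses at most $B'$ times the decrease of $t_+-t_-$. The total loss is at most $2B'^2$. ∎

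### 5.6 Proof of Theorem 3

Put $\rho=\gamma/\sqrt n$. In this proof $c$ and $C$ do not depend on $\gamma$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\gamma$ fixed. We discard events whose limiting probability is small for large $\gamma$. By Le Cam's third lemma (van der Vaart, 1998), $Y_n=Z_n-\gamma a$ converges in law to $Z$, with $a$ as in Lemma 1.

We need one more inequality. Let $R$ be smooth with a double zero at each $\theta_i$, let $\nu\geq0$, and let $0<\varepsilon<\delta$. Then

$$\Big|\int R\,d\nu\Big|\le\frac C\varepsilon\Big(\int d^2d\nu\int(R^2+R'^2)\,d\nu\Big)^{1/2}+C\varepsilon\|R\|_{C^3(N)}\int d^2d\nu.\tag{18}$$

Indeed $|R|\le|R|d/\varepsilon$ where $d\ge\varepsilon$. Where $|t-\theta_i|<\varepsilon$, we have $|R-(t-\theta_i)R'/2|\le Cd^3\|R\|_{C^3(N)}$.

⋆ *Step 1: reaching the scale $\rho$.* On $[-T_0-3,T_0+3]$, the three empirical processes of Section 5.4 have norms at most $C\gamma$. So (12)–(15) hold there with constants free of $\gamma$, if $\rho$ replaces $n^{-1/2}$ in $\bar\eta$ and in the bounds.

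For a large constant $B$, let $k_1$ be the first $k\ge k_0$ with $\eta_k<B\rho$. At a slow step before $k_1$, (15) gives $\eta_k\le CU_k$. Then (14) gives $D_k'<0$ on $[T_0+1,T_0+2]$. As in Section 5.4, the supports stay in $[-T_0-2,T_0+2]$ up to time $k_1$, and (17) holds up to that time.

At such a slow step, apply (18) with $\nu=G_k$ and $R=n^{-1/2}Z_n-\int K(\cdot,s)\,dG_k(s)$. By (7), $-\int R\,dG_k\ge c\eta_k^2$. By (5) and (14), $\int(R^2+R'^2)\,dG_k\le C(I_k+\eta_k^4)$. Hence $I_k\ge c\eta_k^3$, and this also holds at fast steps.

It follows that $E_k-E_{k+1}\ge c\max(E_k^{3/2},\rho^3)$ before $k_1$. Therefore

$$k_1\le k_0+C/\rho,\qquad\lambda_{n,k_1}(Q)\ge-C\gamma^2.\tag{19}$$

Next we show that the surplus components have not vanished by then. Put

$$H=\int\prod_{0\le j<l\le p_0}(t_j-t_l)^2\,dG^{\otimes(p_0+1)} .$$

This is a multiple of a Hankel determinant of moments. Near $G_0$ it is therefore comparable to the minimum of $\int q^2dG$ over monic polynomials $q$ of degree $p_0$. Project $\prod_i(t-\theta_i)$ on the polynomials of lower degree and use (4). This gives

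$$cU-C\eta^2\le H\le CU .$$

By (1) and (12), $H_{k+1}\ge e^{-C\bar\eta_k}H_k$. At the last slow step before $k_1$ we have $H\ge c\rho$. If there is no such step, we use $H_{k_0}\ge c$, which holds because $Q$ has more than $p_0$ support points. In both cases (17) yields

$$U_{k_1}\ge c\rho.\tag{20}$$

⋆ *Step 2: the later iterations.* By Theorem 2 and contiguity, the supports stay in a bounded interval, which now depends on $\gamma$. By (19), $\eta_k=O(n^{-1/2})$ for $k\ge k_1$. Also

$$\sum_{k\ge k_1}I_k=O(1/n),\qquad |r_k|\le C\sqrt{I_k}+O(1/n).\tag{21}$$

Put $\nu_k=\sqrt n\,G_k$, $y_k=\|\nu_k\|_K/\gamma$ and $R_k=Z_n-\int K(\cdot,s)\,d\nu_k(s)$.

Let $\Phi$ be smooth with double zeros at the $\theta_i$. By (1), (4) and (14),

$$\int\Phi\,d(\nu_{k+1}-\nu_k)=\frac1{\sqrt n}\int(\Phi R_k+\Phi'R_k')\,d\nu_k+O\Big(\sqrt n\,I_k+|r_k|+\frac1n\Big).\tag{22}$$

By (21), the remainders add up to $o(1)$ over $O(\sqrt n)$ steps.

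⋆ *Step 3: a test function.* Take $\Phi=\chi(a)e^{-\kappa\omega}$, where:

- $\chi$ is smooth and nondecreasing, equal to the identity near 0, and constant above $\inf_{N^c}a$;
- $\omega$ is smooth and 1-Lipschitz, vanishes on $N$, and satisfies $\omega'(t)=\operatorname{sign}t$ for large $|t|$.

By Lemma 1, for $\kappa>0$ small,

$$\Phi a+\Phi'a'\ge c\,(1+|t|)\Phi.\tag{23}$$

We also have

$$\Phi(t)K(t,s)+\Phi'(t)\partial_tK(t,s)\le C(1+|t|)\Phi(t)\,d(s)^2e^{C|s|}+C\,d(t)^2e^{C|t|}\Phi(s).\tag{24}$$

If $t$ or $s$ is bounded, this follows from the double zeros of $K$ and its at most exponential growth in the other variable. If $t$ and $|s|$ are both large, the left side is at most

$$\Phi(t)\Big[\int f_te_s\big(1-\kappa(s-m_0)\big)+C|t||s|\Big].$$

The integral is nonpositive when $s\ge\theta+1/\kappa$. When $s\le\theta_1$ it is at most $C|s|\langle e_t,e_s\rangle\le C|s|$, because $e_t$ increases, $e_s$ decreases and both have mean one. This proves (24).

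It remains to control the noise $Y_n$. By (6) and $K\ge0$, we have $\int_j^{j+1}\sigma\,d\nu\le C\|\nu\|_K$ for large $j$. By (6) again,

$$\mathbb E\max_{[j,j+1]}\frac{|Z|+|Z'|}{\sigma}\le Cj^2 .$$

Since $\Phi$ decays exponentially, we may sum over $j$, using (7) on the remaining bounded set. We obtain $|\int(\Phi Y_n+\Phi'Y_n')\,d\nu_k|\le M_n\|\nu_k\|_K$, where $M_n$ converges in law to a variable with mean at most $C$. We may thus assume $M_n\le\sqrt\gamma$.

Define

$$V_k=\gamma^{-1}\int\Phi\,d\nu_k,\qquad W_k=\gamma^{-1}\int(1+|t|)\Phi\,d\nu_k .$$

Combining (22)–(24) with (7), we get

$$V_{k+1}-V_k\ge\rho\,(c_1-C_1y_k)W_k-\varepsilon_k,\tag{25}$$

where $\varepsilon_k\ge0$ and, over $O(\sqrt n)$ steps, $\sum\varepsilon_k\le\gamma^{-1/2}\rho\sum y_k+o(1)$.

By (20), $V_{k_1}\ge c$. By (7), $V_k\le Cy_k$. Splitting the integral $W_k$ at $|t|=(2/\kappa)\log_+(1/V_k)$ gives

$$V_k\le W_k\le CV_k\big(1+y_k+\log_+(1/V_k)\big).\tag{26}$$

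⋆ *Step 4: conclusion.* Put $c_2=c_1/(2C_1)$. Call step $k$ *high* if $y_k\ge c_2$, and *low* otherwise. Let $k_2=k_1+\lceil A/\rho\rceil$, with $A$ a large constant. The constants $c,C$ below do not depend on $A$. Suppose that $\lambda_{n,k_2}(Q)\le c_2^2\gamma^2/8$, and consider the steps from $k_1$ to $k_2-1$.

By (21), only $O(1)$ steps have $n\,r_k^T\Gamma^{-1}r_k>1$. At every other high step, (16) gives $-\int R_k\,d\nu_k\ge\|\nu_k\|_K^2/4$.

At such a step, both $\int d^2d\nu_k$ and $\|R_k\|_{C^3(N)}$ are at most $C\|\nu_k\|_K$. By (14), (21) and $G_k(N^c)=o(1)$,

$$\int(R_k^2+R_k'^2)\,d\nu_k\le Cn^{3/2}I_k+o(1).$$

So (18) yields $n^{3/2}I_k\ge c\|\nu_k\|_K^3$. By (2), (19) and our supposition, $n\sum I_k\le C\gamma^2$. Therefore

$$\rho\sum_{k\text{ high}}y_k^3\le C.\tag{27}$$

By (25) and (26),

$$V_{k+1}\ge(1+c\rho)V_k-\varepsilon_k\quad\text{at low steps,}$$

$$V_{k+1}\ge V_k-C\rho\,y_k^3\,V_k\big(1+\log_+(1/V_k)\big)-\varepsilon_k\quad\text{at high steps.}$$

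Here $\rho y_k^3=o(1)$ uniformly in $k$. For fixed $A$, the sum $\sum\varepsilon_k$ is as small as we wish when $\gamma$ and then $n$ are large.

By (27), the total increase of $\log(1+\log_+(1/V_k))$ is at most $C$. So $V_k\ge c$ throughout. The high steps then lower $\log V_k$ by at most $C$ in all.

By (27) again, there are at least $(A-C)/\rho$ low steps. At the last of them, $\log V_k\ge cA-C$. But $V_k\le Cc_2$ at any low step, which is a contradiction for $A$ large.

Hence $\lambda_{n,k_2}(Q)>c_2^2\gamma^2/8$. By (19), $k_2\le\sqrt n$ for large $\gamma$ and $n$. Since $\lambda_{n,k}(Q)$ is nondecreasing in $k$, the theorem follows. ∎

## References

arXiv:2612.34252 (2026), Global convergence of EM for univariate Gaussian mixtures with free weights, *Preprint*.

Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2004), Asymptotic distribution and power of the likelihood ratio test for mixtures: bounded and unbounded cases, *Preprint*. Revised version in *Bernoulli*, **12**(5), 2006.

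Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2009), The likelihood ratio test for general mixture models with or without structural parameter, *ESAIM Probab. Statist.*, **13**, 301–327.

Bickel, P. and Chernoff, H. (1993), Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem, *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96, Wiley Eastern.

Chen, J. and Li, P. (2009), Hypothesis test for normal mixture models: the EM approach, *Ann. Statist.*, **37**, 2523–2542.

Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977), Maximum likelihood from incomplete data via the EM algorithm, *J. R. Statist. Soc. B*, **39**, 1–38.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M.J., Jordan, M.I. and Yu, B. (2020), Singularity, misspecification and the convergence rate of EM, *Ann. Statist.*, **48**, 3161–3182.

Gassiat, É. (2002), Likelihood ratio inequalities with applications to various mixtures, *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 897–906.

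Hall, P. and Stewart, M. (2005), Theoretical analysis of power in a two-component normal mixture model, *J. Statist. Plann. Inference*, **134**, 158–179.

Hartigan, J.A. (1985), A failure of likelihood asymptotics for normal mixtures, *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810, Wadsworth.

Jiang, W. and Zhang, C.-H. (2019), Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures, *Bernoulli*, **25**, 3400–3420.

Karlin, S. (1968), *Total Positivity*, Vol. I, Stanford University Press.

Kiefer, J. and Wolfowitz, J. (1956), Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.*, **27**, 887–906.

Lindsay, B.G. (1995), *Mixture Models: Theory, Geometry and Applications*, Institute of Mathematical Statistics.

Liu, X. and Shao, Y. (2004), Asymptotics for the likelihood ratio test in a two-component normal mixture model, *J. Statist. Plann. Inference*, **123**, 61–81.

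Seidel, W., Mosler, K. and Alker, M. (2000), A cautionary note on likelihood ratio tests in mixture models, *Ann. Inst. Statist. Math.*, **52**, 481–487.

Seidel, W. and Ševčíková, H. (2004), Types of likelihood maxima in mixture models and their implication on the performance of tests, *Ann. Inst. Statist. Math.*, **56**, 631–654.

van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Xu, W., Fazel, M. and Du, S.S. (2024), Toward global convergence of gradient EM for over-parameterized Gaussian mixture models, arXiv:2407.00490.

Zhang, Y. and Volgushev, S. (2025), On a surprising behavior of the likelihood ratio test in non-parametric mixture models, arXiv:2509.05610.

Zhou, M., Xu, W., Fazel, M. and Du, S.S. (2025), Global convergence of gradient EM for over-parameterized Gaussian mixtures, arXiv:2506.06584.
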